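# The Exact Annotation Budget of Probabilistic Label Spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic label spreading (PLS) estimates the soft labels of $n$ data points by diffusing noisy annotations over a neighborhood graph. Klees et al. proved that order $n^{1-1/(2(d+1))}\log n$ annotations make all estimates $\varepsilon$-accurate in dimension $d$. We determine the necessary and sufficient budget up to a constant factor, for every $d\ge2$, small fixed $\varepsilon$ and large $n$. Under the same assumptions it is $\varepsilon^{-3}n^{1-2/(d+1)}(\log n)^{1+1/(d+1)}$ in the worst case. On every bounded Lipschitz domain it is $\varepsilon^{-3}n^{1-2/d}(\log n)^{2/d}$, which is logarithmic in the plane. The lower bounds hold for all graph bandwidths and spreading intensities. The upper bounds do not depend on the number of classes, and they also cover the nearest-neighbor implementation of PLS.

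## I. Introduction

Annotators often disagree about the class of an image. A soft label records this disagreement, but estimating it separately for each image takes many annotations. Probabilistic label spreading, introduced by Klees et al. [1], shares each annotation among similar data points through a diffusion on a graph. The main theorem of [1] shows that all $n$ soft labels can be learned with a budget slightly sublinear in $n$. It leaves a natural question open: *how many annotations does PLS actually need?*

The answer comes from a conflict between two requirements. The diffusion must run long enough that a point's own noisy annotation does not dominate its estimate. It must also stop before it mixes different soft labels. How well both can be met depends on the shape of the feature space.

Our contributions are the following.

- Under the assumptions of [1], we lower the exponent of the budget from $1-\frac1{2(d+1)}$ to $1-\frac2{d+1}$ (Theorem 1).
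- On Lipschitz domains we lower it to $1-\frac2d$, using graphs of logarithmic degree (Theorem 2).
- We prove both bounds also for the algorithm implemented in [1], which the theorem there does not cover.
- For the estimator analyzed in [1] and $d\ge2$, we show that both bounds are optimal, including the powers of $\log n$ and $\varepsilon$ (Theorem 3).

| $d$ | Sufficient by [1] | Exact order, worst valid region | Exact order, Lipschitz domain |
|---|---|---|---|
| 2 | $n^{5/6}\log n$ | $n^{1/3}(\log n)^{4/3}$ | $\log n$ |
| 3 | $n^{7/8}\log n$ | $n^{1/2}(\log n)^{5/4}$ | $n^{1/3}(\log n)^{2/3}$ |
| 20 | $n^{41/42}\log n$ | $n^{19/21}(\log n)^{22/21}$ | $n^{9/10}(\log n)^{1/10}$ |

*Table I. Annotation budgets at fixed accuracy.*

## II. Related Work

**Spreading of Soft Labels.** PLS [1] builds on the label spreading algorithm of Zhou et al. [2]. Later work accelerates the linear solver [3] and applies PLS to object detection [4]. We know of no earlier improvement of the budget in [1], and of no lower bound for PLS.

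**Low Labeling Rates.** Laplacian methods degenerate when unlabeled points greatly outnumber labeled ones [5]. The closest result to ours is due to Calder, Slepčev and Thorpe [6]. For harmonic extension of noiseless labels on a graph of bandwidth $h$, they identify $h^2$ as the critical labeling rate. The same scale appears here. Their uniform error bounds assume a smooth domain, a smooth density and $nh^{d+2}\gg\log n$, and both of our optimal bandwidths lie below that range. Laplacian regression on fully labeled noisy samples is studied in [7], [8].

**Random Walks on Graphs.** Our kernel estimates use the methods of Nash [9] and Davies [10], with an iteration in the spirit of Grigor'yan [11]. Related estimates for graphs sampled from manifolds appear in [12]–[14]. Barlow and Perkins [15] showed that a walk on a subgraph of $\mathbb Z^d$ can travel a distance of order $\sqrt{t\log t}$ in time $t$. This phenomenon motivates the horns in our worst-case region.

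**Lower Bound Techniques.** Feature spaces with thin tendrils were used for semi-supervised lower bounds in [16]. We also use Erdős's antichain argument [17], Moser's logarithmic energy estimate [18], and the standard second moment bound for a mixture of alternatives.

## III. Method

**Task Description.** Features $x_1,\dots,x_n$ are drawn independently from a law $\mu$ on $\mathcal X\subset\mathbb R^d$. We assume that $\mathcal X$ is a *valid region* in the sense of [1], a notion adapted there from [19]:

- $\mathcal X$ is connected;
- $\mu$ has a density on $\mathcal X$ with values in $[p_{\min},p_{\max}]\subset(0,\infty)$;
- for some $\rho,r_0>0$, we have $\operatorname{vol}(B_r(x)\cap\mathcal X)\ge\rho\operatorname{vol}(B_r(x))$ for all $x\in\mathcal X$ and $r<r_0$.

The soft label $p(x)$ is a probability vector over $C\ge2$ classes, and $p$ is $L$-Lipschitz for the Euclidean norms. Write $p_q=p(x_q)$. Independently for $j=1,\dots,m$, an index $i_j$ is drawn uniformly from $\{1,\dots,n\}$, and a one-hot annotation $Y_j$ is drawn with mean $p_{i_j}$.

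**Probabilistic Label Spreading.** Let $W$ be a symmetric affinity matrix with zero diagonal. Its degrees are $D_i=\sum_jW_{ij}$, and $D=\operatorname{diag}(D_i)$. Given a normalization $S$ of $W$ and an intensity $\alpha\in[0,1)$, PLS returns
$$
\hat p_q=\frac{\sum_{j}\phi^{i_j}_q\,Y_j}{\sum_{j}\phi^{i_j}_q},\qquad \phi^i=(I-\alpha S)^{-1}e_i .
$$
If the denominator vanishes, it returns the uniform distribution. Two versions occur in [1].

- The *radius version* is the subject of the theorem there. It has $W_{ij}=\mathbf 1\{\|x_i-x_j\|<h\}$ for $i\ne j$, and $S=D^{-1}W$. At an isolated vertex we put $S_{ii}=1$; a zero row would give the same estimate.
- The *nearest-neighbor version* is the one implemented. Each point gives weight $\exp(-\|x_i-x_j\|^2/2\sigma^2)$ to its $k_{\rm nn}$ nearest neighbors, where $\sigma^2$ is the mean squared distance to the $k_{\rm nn}$-th neighbor. Then $W$ is the average of this matrix and its transpose, and $S=D^{-1/2}WD^{-1/2}$. Each $\phi^i$ may be divided by $\|\phi^i\|_\infty$, as in Algorithm 1 of [1].

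**PAC Learnability.** Put $\mathrm{err}=\max_q\|\hat p_q-p_q\|_2$ and
$$
M_n^{\rm val}=n^{1-\frac2{d+1}}(\log n)^{1+\frac1{d+1}},\qquad 
M_n^{\rm Lip}=n^{1-\frac2d}(\log n)^{\frac2d}.
$$
Constants depend only on $d,p_{\min},p_{\max},\rho,r_0,L$, and in Theorems 2 and 3 also on $\mathcal X$. In particular, they do not depend on $\varepsilon$ or $C$. The threshold implicit in "large $n$" may also depend on $\varepsilon$ and $\delta$, but not on $m$.

**Theorem 1 (valid regions).** *Let $d\ge1$. There are constants $A,A',\zeta>0$ with the following property. For $\varepsilon\in(0,1)$, set*
$$
h=\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac1{d+1}},\qquad \frac{1-\alpha}{\alpha}=\frac{Ah^2\log n}{\varepsilon^2},\qquad k_{\rm nn}=\lceil A'nh^d\rceil .
$$
*For large $n$ and every $m\ge1$, both versions of PLS satisfy*
$$
\mathbb P(\mathrm{err}>\varepsilon)\le 3n\exp\Big(-\zeta\,\frac{\varepsilon^3m\log n}{M_n^{\rm val}}\Big)+n\exp\big(-\zeta n^{1/(d+1)}\big).
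$$
*In particular, for large $n$, any budget $m\ge(2/\zeta)\varepsilon^{-3}M_n^{\rm val}$ has failure probability at most $4/n$.*

**Theorem 2 (Lipschitz domains).** *Let $d\ge2$ and let $\mathcal X$ be a bounded Lipschitz domain. There are constants $A,A',K,\zeta>0$ with the following property. For $\varepsilon\in(0,1)$, set*
$$
h=\Big(\frac{A\log n}{n}\Big)^{\frac1d},\qquad \frac{1-\alpha}{\alpha}=\frac{Ah^2}{\varepsilon^2},\qquad k_{\rm nn}=\lceil A'nh^d\rceil .
$$
*For large $n$ and every $m\ge1$, both versions of PLS satisfy*
$$
\mathbb P(\mathrm{err}>\varepsilon)\le 3n\exp\Big(-\zeta\,\frac{\varepsilon^3m\log n}{M_n^{\rm Lip}}\Big)+\frac{K}{\varepsilon^{3d+2}\,m}+\frac1n .
$$
*In particular, the failure probability tends to zero if $m\ge(2/\zeta)\varepsilon^{-3}M_n^{\rm Lip}$.*

**Optimality.** No other choice of $h$ and $\alpha$ lowers the order of these budgets.

**Theorem 3 (lower bounds).** *Let $d\ge2$ and consider the radius version.*

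*(a) Let $\mathcal X$ be any valid region with nonempty interior. There are $c,\varepsilon_0>0$ such that for each $\varepsilon\in(0,\varepsilon_0)$ some $L$-Lipschitz target $p$ has the following property. Let $\delta\in(0,1)$ and let $n$ be large. Suppose that $\mathbb P(\mathrm{err}>\varepsilon)\le\delta$ for some $h>0$ and $\alpha\in[0,1)$, which may depend on $m$, $p$ and the features. Then*
$$m\ge c(1-\delta)\,\varepsilon^{-3}M_n^{\rm Lip}.$$

*(b) There is a compact valid region $\mathcal X_*$ with uniform density, depending only on $d$, on which the same statement holds with $M_n^{\rm val}$ in place of $M_n^{\rm Lip}$.*

The proofs are in the appendix.

## IV. Limitations

The bounds match for fixed $\varepsilon$ as $n\to\infty$. They concern the largest error over the dataset, and the root mean squared error may behave differently. Theorem 3 does not cover $d=1$, the nearest-neighbor version, adaptive queries, or parameters selected after seeing the annotations.

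Theorem 3 is also specific to PLS. On regular domains, classical local averaging reaches a fixed uniform accuracy with a budget independent of $n$ [20].

## V. Conclusion

The annotation budget of PLS has order $\varepsilon^{-3}M_n^{\rm val}$ on the worst valid region and $\varepsilon^{-3}M_n^{\rm Lip}$ on every Lipschitz domain. It grows with $n$ because each point retains a share of its own annotations. The gap between the two budgets is caused by thin parts of the feature space.

# Appendix

## A. Overview

Section B proves Theorems 1 and 2, and Section C proves Theorem 3. Each begins with an informal outline and ends with the proofs of its lemmas.

The symbols $\lesssim$ and $\asymp$ hide constants, and $c,K$ may change from line to line. We write
$$
\tau=1-\alpha,\quad\lambda=\tau/\alpha,\quad P=D^{-1}W,\quad\Delta=I-P,\quad G=\tau(I-\alpha P)^{-1}.
$$
The matrix $G$ is stochastic and satisfies $D_iG_{ij}=D_jG_{ji}$. For $\alpha>0$,
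$$
G=\tau I+\alpha PG=\lambda(\lambda+\Delta)^{-1}=\int_0^\infty\lambda e^{-\lambda t}e^{-t\Delta}\,dt. \tag{1}
$$

## B. Consistency Proof

> **Idea.** Row $q$ of $G$ is the law of a walk started at $q$ and stopped after about $1/\lambda$ steps. The path length argument of [1] bounds its displacement by roughly $h/\lambda$. We show that the displacement is at most of order $h/\sqrt\lambda$, up to a logarithm on rough regions. We then treat the term $\tau I$ in (1) separately, because the remaining kernel is much flatter.

Let $\nu=1$ and $M=M_n^{\rm val}$ for Theorem 1. Let $\nu=d$ and $M=M_n^{\rm Lip}$ for Theorem 2. Put $k=nh^d$. We take $A\ge1$, so $h^2\le\lambda\le1$ for large $n$. Until $A$ is fixed in Step 3, no constant depends on it.

**Step 1 – Cells and edge weights.**

Validity gives $\mu(B_r(x))\asymp r^d$ for $x\in\mathcal X$ and $r\le1$. Let $\mathcal Z$ be a maximal $h/8$-separated subset of $\mathcal X$, and partition $\mathcal X$ into its Voronoi cells $V_z$. Then
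$$B_{h/16}(z)\cap\mathcal X\subset V_z\subset B_{h/8}(z),\qquad|\mathcal Z|\asymp h^{-d}.$$
Write $z\sim z'$ if $\|z-z'\|\le h/2$. This graph on $\mathcal Z$ has bounded degree. It is connected, because the open balls $B_{h/8}(z)$ cover the connected set $\mathcal X$.

Let $\mathcal A_h$ be the event that each cell contains between half and twice its expected number of features. Chernoff's bound gives $\mathbb P(\mathcal A_h^c)\le ne^{-ck}$. This accounts for the last term in each theorem, provided $A$ is large in Theorem 2. From now on we condition on features in $\mathcal A_h$.

A ball $B_{Rh}(x)$ with $x\in\mathcal X$ then contains $\lesssim kR^d$ features for $R\ge1$, and $\gtrsim kR^d$ features for $1\le R\le1/h$. If $A'$ is large, all nearest-neighbor radii, and hence also $\sigma$, therefore lie in $[h,\Lambda h]$ for a constant $\Lambda\ge2$. So both versions satisfy
$$
\Lambda^{-1}\mathbf 1\{\|x_i-x_j\|<h\}\le W_{ij}\le\mathbf 1\{\|x_i-x_j\|\le\Lambda h\}\quad(i\ne j),\qquad D_i\asymp k. \tag{2}
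$$

Inner products and norms of functions on the vertices use the weights $\pi_i=D_i/k\asymp1$. The operator $\Delta$ is self-adjoint, with energy
$$\mathcal E(u)=\langle u,\Delta u\rangle=\frac1{2k}\sum_{i,j}W_{ij}(u_i-u_j)^2 .$$
Let $\bar u_z$ be the average of $u$ over the features in $V_z$. Any two features in equal or adjacent cells are joined by an edge of weight at least $1/\Lambda$. Averaging over such pairs and using Jensen's inequality gives
$$
\|u\|_2^2\lesssim\mathcal E(u)+k\sum_z\bar u_z^2,\qquad 
k\sum_{z\sim z'}(\bar u_z-\bar u_{z'})^2\lesssim\mathcal E(u). \tag{3}
$$

**Step 2 – Height and width of the kernel.**

Put $H=PG$, $u_0^q(i)=P_{qi}/\pi_i$ and $u_t^q=e^{-t\Delta}u_0^q$. Then $u_t^q\ge0$ and $\|u_t^q\|_1=1$. Reversibility gives $(Pe^{-t\Delta})_{qi}=\pi_iu_t^q(i)$, so
$$
H_{qi}=\pi_i\int_0^\infty\lambda e^{-\lambda t}u_t^q(i)\,dt. \tag{4}
$$
Define $\gamma(t)=k^{-1}\min\{1+\sqrt t,\,1/h\}^{-\nu}$.

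**Lemma 1.** *For all $q$, $i$ and $t\ge0$,*
$$\|u_t^q\|_2^2\le\|u_t^q\|_\infty\lesssim\gamma(t),\qquad (e^{-t\Delta})_{ii}\lesssim e^{-t}+\gamma(t).$$

**Lemma 2.** *For all $q$, we have $\sum_iH_{qi}\|x_i-x_q\|\lesssim h\sqrt{\log(e/\lambda)/\lambda}$. On a Lipschitz domain the logarithm can be omitted.*

Integrating Lemma 1 in (4) and using $h^2\le\lambda$, we obtain
$$
\max_{q,i}H_{qi}\lesssim
\begin{cases}\sqrt\lambda/k,&\nu=1,\\ \lambda\log(e/\lambda)/k,&\nu\ge2.\end{cases} \tag{5}
$$
In Theorem 1, $k\sqrt\lambda=\sqrt A\,(\log n)/\varepsilon$. In Theorem 2, $k=A\log n$. Hence $\max H_{qi}\lesssim\lambda$ and $\max G_{qi}\lesssim\tau$ in both cases.

**Step 3 – Error decomposition and bias.**

Both versions have the form
$$
\hat p_q=\frac{\sum_jG_{q,i_j}b_{i_j}Y_j}{\sum_jG_{q,i_j}b_{i_j}},\qquad b_i\asymp1,
$$
where $b$ depends only on the features. In the radius version $b_i=1$. In the nearest-neighbor version $\phi^i_q=\tau^{-1}\sqrt{D_q/D_i}\,G_{qi}$, and the factor $\sqrt{D_q}$ cancels. The optional normalization is covered because $1\le\|\phi^i\|_\infty\lesssim1$ by Step 2.

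Let $N_q=\#\{j:i_j=q\}$ and $\xi_j=b_{i_j}(1,Y_j)\in\mathbb R^{1+C}$, and set
$$\mathcal R_q=\frac nm\sum_j\big(H_{q,i_j}\xi_j-\mathbb E[H_{q,i_j}\xi_j]\big).$$
Multiply the numerator and denominator of $\hat p_q-p_q$ by $n/m$, and insert $G=\tau I+\alpha H$. The denominator is at least $\alpha(\min_i b_i-\|\mathcal R_q\|)$. If $\|\mathcal R_q\|\le\frac12\min_i b_i$, Lipschitz continuity of $p$ therefore gives
$$
\|\hat p_q-p_q\|\lesssim\sum_iH_{qi}\|x_i-x_q\|+\frac{n\lambda}{m}N_q+\|\mathcal R_q\|. \tag{6}
$$
It suffices to bound each term by $c\varepsilon$ for a small constant $c$.

By Lemma 2, the first term is $\lesssim\varepsilon/\sqrt A$. We now fix $A$ large enough. In both theorems we then have $n\lambda\asymp M/\varepsilon^2$.

**Step 4 – A point's own annotations.**

The variable $N_q$ is binomial with mean $m/n$. Put $t=c\varepsilon m/(n\lambda)\asymp\varepsilon^3m/M$. For large $n$, Chernoff's bound gives
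$$
\mathbb P(N_q\ge t)\le\Big(\frac{e\lambda}{c\varepsilon}\Big)^t\le n^{-t/(d+1)}\le\exp\Big(-\zeta\frac{\varepsilon^3m\log n}M\Big). \tag{7}
$$

**Step 5 – Fluctuations and conclusion.**

We use Bernstein's inequality in Hilbert space [21]. If independent centered vectors $X_j$ satisfy $\sum_j\mathbb E\|X_j\|^s\le\frac12s!\,VB^{s-2}$ for all integers $s\ge2$, then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(V+Bt)}\Big).$$
Consequently, if $\sum_iH_{qi}^s\le s!\,a_2a_\infty^{s-2}$ for all $s\ge2$, then
$$
\mathbb P(\|\mathcal R_q\|\ge t)\le2\exp\Big(-\frac{cmt^2}{n(a_2+a_\infty t)}\Big). \tag{8}
$$
The same holds with any nonnegative matrix in place of $H$.

*Theorem 1.* The rows of $H$ sum to one. By (5), we may take
$$a_2=a_\infty\asymp\frac{\sqrt\lambda}k=\frac{\lambda}{k\sqrt\lambda}\asymp\frac{M}{n\varepsilon\log n}.$$
For $t=c\varepsilon$, the bound (8) is at most $2\exp(-\zeta\varepsilon^3m\log n/M)$. Combining this with (6), (7) and a union bound over $q$ proves Theorem 1.

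*Theorem 2.* Split the integral (4) at $T=\varepsilon/\lambda\le h^{-2}$. This gives $H=H^<+H^>$ and $\mathcal R_q=\mathcal R_q^<+\mathcal R_q^>$.

For $t\le T$, Lemma 1 and $d\ge2$ imply $\|u_t^q\|_s\le\|u_t^q\|_\infty^{1-1/s}\lesssim(kt)^{-1+1/s}$. Minkowski's inequality yields
$$
\Big(\sum_i(H^<_{qi})^s\Big)^{1/s}\lesssim\lambda\int_0^T(kt)^{-1+1/s}\,dt=s\,\varepsilon^{1/s}(\lambda/k)^{1-1/s}.
$$
Since $s^s\le e^ss!$, inequality (8) applies to $\mathcal R_q^<$ with $a_\infty\asymp\lambda/k$ and $a_2\asymp\varepsilon\lambda/k$. At $t=c\varepsilon/2$, its exponent has order $\varepsilon mk/(n\lambda)\asymp\varepsilon^3m\log n/M$.

The remaining part needs no union bound. We have
$$H^>_{qi}=e^{-\varepsilon}\langle u^q_{T/2},f_i\rangle,\qquad f_i=Ge^{-T\Delta/2}e_i .$$
The operator $G$ is a contraction, and $T$ grows polynomially in $n$. Lemma 1 thus gives $\|f_i\|_2^2\le\pi_i(e^{-T\Delta})_{ii}\lesssim\gamma(T)$. By Cauchy–Schwarz and independence,
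$$
\mathbb E\max_q\|\mathcal R_q^>\|^2\lesssim\frac{n^2}{m^2}\gamma(T)\,
\mathbb E\Big\|\sum_j\big(f_{i_j}\otimes\xi_j-\mathbb E[f_{i_j}\otimes\xi_j]\big)\Big\|^2\lesssim\frac{(n\gamma(T))^2}{m}.
$$
Here $n\gamma(T)\le(h^2T)^{-d/2}\lesssim\varepsilon^{-3d/2}$. Markov's inequality bounds $\mathbb P(\max_q\|\mathcal R_q^>\|\ge c\varepsilon/2)$ by $K\varepsilon^{-3d-2}/m$. Together with (6), (7) and a union bound for $N_q$ and $\mathcal R_q^<$, this proves Theorem 2. ∎

**Step 6 – Proving the lemmas.**

*Proof of Lemma 1.* We first prove the Nash inequality
$$
\|u\|_2^2\le K\Big(R^2\mathcal E(u)+\frac{\|u\|_1^2}{kR^\nu}\Big),\qquad1\le R\le1/h. \tag{9}
$$
We claim that $\mathcal Z$ is covered by the images of boundedly many maps from boxes $\{1,\dots,N\}^\nu$ with $N\gtrsim1/h$, where each map has bounded multiplicity and sends neighbors to equal or adjacent points.

For $\nu=1$, walk around a spanning tree of $\mathcal Z$, traversing each edge twice. The multiplicity is bounded because the degrees are.

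A bounded Lipschitz domain is a finite union of bi-Lipschitz images of $(0,1)^d$, given by boundary charts and interior cubes. In each copy of $(0,1)^d$, take a grid whose mesh is a small multiple of $h$. Send each grid point to the center of the cell containing its image. Every cell is hit, since $V_z\supset B_{h/16}(z)\cap\mathcal X$. The bi-Lipschitz bounds give the other two properties. This proves the claim.

Cut each box into sub-boxes with sides $\asymp R$. The discrete Poincaré inequality on the sub-boxes shows that every function $g$ on the box satisfies
$$\sum g^2\lesssim R^2\sum_{\text{edges}}(\nabla g)^2+R^{-\nu}\Big(\sum|g|\Big)^2.$$
Apply this to the pullbacks of $\bar u$. Together with (3) and $k\sum_z|\bar u_z|\lesssim\|u\|_1$, it gives (9).

Let $y(t)=\|u_t^q\|_2^2$, so $y(t)\le y(0)\lesssim1/k$. We have $y'=-2\mathcal E(u_t^q)$, and $\mathcal E(u_t^q)$ is nonincreasing. Hence $t\,\mathcal E(u_t^q)\le y(t/2)$. For $t\ge t_0:=2^{\nu+1}K$, apply (9) with $R=\min\{\sqrt{t/t_0},1/h\}$ to obtain
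$$y(t)\le2^{-\nu-1}y(t/2)+K'\gamma(t).$$
Since $\gamma(t/2)\le2^\nu\gamma(t)$, induction over dyadic intervals gives $y(t)\lesssim\gamma(t)$.

It follows that $(Pu_s^q)(i)=\langle u^i_{s/2},u^q_{s/2}\rangle\lesssim\gamma(s)$. Now use
$$
e^{-t\Delta}=e^{-t}I+\int_0^te^{-(t-s)}Pe^{-s\Delta}\,ds,\qquad\gamma(s)\le(1+\sqrt{t-s})^\nu\gamma(t)\quad(s\le t).
$$
Applying the identity to $u_0^q$ gives $\|u_t^q\|_\infty\lesssim\gamma(t)$. Taking its $(i,i)$ entry then gives the last assertion. ∎

*Proof of Lemma 2.* Fix $q$ and put $\varrho_i=\|x_i-x_q\|/(\Lambda h)$. This function changes by at most one along an edge. For $0\le a\le1$, define
$$E(t,a)=\|e^{a\varrho}u_t^q\|_2^2,\qquad r(t)=\langle\varrho,u_t^q\rangle .$$
By (4), the sum in the lemma equals $\Lambda h\int_0^\infty\lambda e^{-\lambda t}r(t)\,dt$.

With $f=e^{a\varrho}u_t^q$, symmetry of $W$ gives
$$
\partial_tE=-2\|f\|_2^2+\frac2k\sum_{i,j}W_{ij}f_if_j\cosh\big(a(\varrho_i-\varrho_j)\big)\le2(\cosh a-1)E\le2a^2E. \tag{10}
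$$
Also $E(0,a)\lesssim1/k$. For $a>0$, the ball counts of Step 1 give $\sum_i\pi_ie^{-a\varrho_i}\lesssim ka^{-d}$. By Jensen and Cauchy–Schwarz,
$$
e^{ar(t)}\le\langle e^{a\varrho/2},u_t^q\rangle^2\lesssim ka^{-d}E(t,a). \tag{11}
$$
Thus $r(t)\lesssim a^{-1}\log(e/a)+at$. Choosing $a=\sqrt{\lambda\log(e/\lambda)}\le1$ and integrating proves the first assertion.

On a Lipschitz domain, put $\tilde E(t)=kt^{d/2}E(t,t^{-1/2})$ for $t\ge1$. This is bounded on $[1,4]$. Cauchy–Schwarz gives $E(4t,a/2)^2\le E(4t,a)E(4t,0)$. By (10) and Lemma 1, it follows that
$$\tilde E(4t)\lesssim\tilde E(t)^{1/2}\qquad\text{whenever }4\le 4t\le h^{-2}.$$
Hence $\tilde E$ is bounded on $[1,h^{-2}]$. Then (11) gives $r(t)\lesssim1+\sqrt t$ for $t\le1/\lambda$.

For $t\ge1/\lambda$, apply (10) from time $1/\lambda$ with $a=\sqrt\lambda$. By (11), $r(t)\lesssim\lambda^{-1/2}(1+\lambda t)$. Integration proves the second assertion. ∎

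## C. Optimality Proof

> **Idea.** Suppressing a point's own annotation requires $\lambda\lesssim\varepsilon m/n$. Resolving a ridge of height and width about $\varepsilon$ requires $\lambda\gtrsim h^2/\varepsilon^2$. Avoiding isolated vertices requires $nh^d\gtrsim\log n$. These three conditions give (a).
>
> For (b) we add horns and tubes at all scales. A horn pushes the walk outward and forces $\lambda$ up by a factor $\log n$. Each tube is then cut into short pieces that must learn largely from their own annotations.

**Step 1 – The target.**

After a translation, $\mathcal X$ contains an axis-parallel cube $Q$ centered on the hyperplane $\{x^{(1)}=0\}$. Put $\ell=8\varepsilon/L$ and $\chi(t)=\min\{1,(2-|t|)_+\}$, and define
$$
\eta(x)=\tfrac23+4\varepsilon\,\chi(x^{(1)}/\ell),\qquad p=(\eta,1-\eta,0,\dots,0).
$$
This target is $L$-Lipschitz. We take $\varepsilon_0\le1/48$, so that $\eta\in[\frac23,\frac34]$, and small enough that $Q$ extends beyond $|x^{(1)}|=3\ell$.

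Let $\Omega$ be the set of vertices with $|x^{(1)}|<2\ell$. Call those with $|x^{(1)}|\le\ell$ *plateau vertices*. Let $y_j$ be the first coordinate of $Y_j$, and set
$$\Phi=G\sum_je_{i_j},\qquad F=G\sum_jy_je_{i_j}.$$
Let $\mathcal S=\{\mathrm{err}\le\varepsilon\}$. The uniform distribution is not $\varepsilon$-accurate at any point. So on $\mathcal S$ we have $\Phi>0$ everywhere, and $\hat\eta=F/\Phi$ is within $\varepsilon$ of $\eta$.

**Step 2 – Consequences of success.**

The next three lemmas hold for arbitrary fixed features and parameters. Let $\mathcal D(u)=\frac12\sum_{i,j}W_{ij}(u_i-u_j)^2$.

**Lemma 3 (own annotations).**
$$\mathbb P(\mathcal S)\le\min\Big\{\frac{8m}{n\tau},\ \frac{8\varepsilon m}{n\tau}+\frac2{\sqrt m}\Big\}.$$

**Lemma 4 (energy).** *If $\alpha>0$, then on $\mathcal S$ we have $\mathcal D(\log\hat\eta)\le4\lambda\sum_iD_i$.*

Let $P_\Omega$ be the restriction of $P$ to $\Omega\times\Omega$. Put $G^\Omega=\tau(I-\alpha P_\Omega)^{-1}$ and $v=G^\Omega\mathbf 1$, both extended by zero. Thus $v_q$ is the probability that the walk from $q$ stops before leaving $\Omega$. For $\alpha>0$ we have $\Delta v=\lambda(1-v)$ on $\Omega$, so
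$$
\mathcal D(v)\le\lambda\sum_{i\in\Omega}D_i. \tag{12}
$$

**Lemma 5 (escape).** *(i) On $\mathcal S$, every component of the graph induced on $\Omega$ that contains a plateau vertex also contains an annotated vertex.*

*(ii) Let $B$ be a nonempty set of non-isolated plateau vertices on which the average of $v$ is at most $1/4$. Then*
$$\mathbb P(\mathcal S)\le\frac{n}{m\varepsilon^2|B|}\cdot\frac{\max_iD_i}{\min_{q\in B}D_q}.$$

We also need some control of graphs that may be disconnected.

**Lemma 6 (sparse graphs).** *There are constants $c_0,c_1>0$ such that, with $h_0=(c_0\log n/n)^{1/d}$, the following hold with probability tending to one.*

*(i) The graph of bandwidth $h_0$ has an isolated vertex.*

*(ii) $|\Omega|\lesssim n\ell$, and $\max_iD_i\lesssim nh^d$ for every $h\ge h_0$.*

*(iii) For each scale $s=2^jh_0\le c_1\ell$ with $j\ge0$, there is a set $B$ of $\gtrsim n\ell$ plateau vertices with the following properties. For every $h\ge s$, its vertices have degree $\gtrsim ns^d$, and every $u$ vanishing outside $\Omega$ satisfies*
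$$
\Big(\frac1{|B|}\sum_{q\in B}u_q\Big)^2\lesssim\frac{\ell}{n^2s^{d+2}}\,\mathcal D(u). \tag{13}
$$

**Step 3 – Proof of Theorem 3(a).**

We may assume $m\le n^{1-1/(d+1)}$, since otherwise both parts of the theorem hold for large $n$. Put $\delta'=(1-\delta)/2$. For large $n$, some realization of the features satisfies Lemma 6 and has conditional success probability at least $\delta'$. Fix it. This also fixes $h$ and $\alpha$.

An isolated vertex must be annotated on $\mathcal S$, which has probability at most $m/n\to0$. Hence $h>h_0$. Lemma 3 gives $\tau\le8m/(n\delta')\to0$, so $\alpha>0$ and $\lambda\le2\tau$.

Let $s$ be the largest scale $2^jh_0\le\min\{h,c_1\ell\}$, and let $B$ be the corresponding set. For any outcome in $\mathcal S$, the function $u=(\log\hat\eta-\log(\frac23+\varepsilon))_+$ vanishes outside $\Omega$ and is at least $\varepsilon$ on the plateau. Lemma 4 and (13) give
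$$\varepsilon^2\lesssim\frac{\ell\lambda\max_iD_i}{ns^{d+2}} .$$
If $h>c_1\ell$, then $s\asymp\ell\asymp\varepsilon$ and $D_i\le n$ imply $\lambda\gtrsim\varepsilon^{d+3}$. This contradicts $\lambda\to0$. Therefore $s\asymp h$ and $\lambda\gtrsim\varepsilon h^2$. Since $d\ge2$, it follows that $m\gtrsim\delta'\varepsilon nh_0^2\to\infty$.

The second bound in Lemma 3 now yields $\lambda\lesssim\varepsilon m/(n\delta')$. Moreover, the average of $v$ on $B$ exceeds $1/4$, because otherwise Lemma 5(ii) would give $\delta'\lesssim1/(m\varepsilon^3)\to0$. Inserting $v$ into (13) and using (12) gives $1\lesssim\lambda\ell^2/h^2$. We have shown
$$
h>h_0,\qquad\frac{h^2}{\varepsilon^2}\lesssim\lambda\lesssim\frac{\varepsilon m}{n\delta'}. \tag{14}
$$
Hence $m\gtrsim\delta'\varepsilon^{-3}nh_0^2\asymp\delta'\varepsilon^{-3}M_n^{\rm Lip}$. ∎

**Step 4 – Construction of $\mathcal X_*$.**

For $j\ge1$, put $\theta_j=4^{-j}$ and $w_j=\theta_j^2$. Let $1/\ell_j$ be the largest power of two dividing $j$, and set $\psi_j(t)=\theta_j^{\,2-\min\{t/\ell_j,1\}}$. The region $\mathcal X_*$ is the union of the following sets:

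- the *base* $[-1,1]\times[-1,0]\times[0,1]^{d-2}$;
- the *wall* $[1,2]\times[-1,1]\times[0,1]^{d-2}$;
- for each $j$, the *tubes* $[-1,1]\times(z+[0,w_j]^{d-1})$ with $z\in2w_j\mathbb Z^{d-1}\cap([\theta_j,2\theta_j)\times[0,1)^{d-2})$;
- for each $j$, the *horn* $\{0\le x^{(1)}\le1,\ 0\le x^{(2)}-2\theta_j\le\psi_j(x^{(1)})\}\times[0,1]^{d-2}$.

The tubes and the horn of index $j$ form *layer $j$*, which lies at heights $x^{(2)}\in[\theta_j,3\theta_j]$. The region is compact. It is connected because every piece meets the wall. A point of a tube or horn in layer $j$ with $x^{(1)}\le1/2$ has distance at least $w_j$ from all other pieces. We take $Q$ inside the base and assume $3\ell\le1/2$.

It remains to check the volume condition for $r\le1$. It is clear for points of the base and the wall. Let $x$ lie in layer $j$.

- If $r\ge6\theta_j$, then $B_r(x)$ contains a ball of radius $r/2$ centered in the base.
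- If $r<6\theta_j$ and $x$ lies in a tube, the periodic array of tubes fills a fixed fraction of $B_r(x)$.
- If $r<6\theta_j$ and $x$ lies in the horn, put $\psi=\psi_j(x^{(1)})\ge w_j$. For $r\ge4d\psi$, the ball contains a ball of radius $r/2$ centered in a tube. For $r<4d\psi$, use the box $[x^{(1)},2]\times[2\theta_j,2\theta_j+\psi]\times[0,1]^{d-2}$. It contains $x$, lies in $\mathcal X_*$, and has all sides at least $\psi$.

Thus $\mathcal X_*$ with the uniform density is a valid region.

**Step 5 – Tubes must be annotated.**

Put $h_*=(\sqrt{\log n}/n)^{1/(d+1)}$, so that
$$M:=M_n^{\rm val}=nh_*^2\log n=h_*^{1-d}(\log n)^{3/2}.$$
Suppose that $m\le c_2\delta'\varepsilon^{-3}M$. We derive a contradiction for a small constant $c_2$. The implied constants below do not depend on $c_2$.

Let $h_1=((\log n)^2/n)^{1/d}$. By Chernoff's bound, two further properties hold with probability tending to one. First, $\mathcal A_s$ holds for all dyadic $s\in[h_1/2,1]$. Second, every dyadic cube in $\mathcal X_*$ of side at least $h_1$ contains between half and twice its expected number of features. We choose the features in Step 3 to have these properties as well.

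For small $c_2$, (14) gives
$$
\lambda\lesssim c_2h_*^2(\log n)/\varepsilon^2,\qquad h\le h_*\sqrt{\log n}. \tag{15}
$$

Take a tube whose width $w$ satisfies $\max\{h,h_1\}\le w<16\max\{h,h_1\}$. It contains a plateau vertex and $\lesssim nw^{d-1}$ vertices. Its vertices in $\Omega$ have no neighbors outside the tube. By Lemma 5(i), the tube must be annotated on $\mathcal S$, so $\delta'\lesssim mw^{d-1}$.

For $d\ge2$ we have $1-\frac1d>1-\frac2{d+1}$, and thus $h_1^{1-d}/M\to\infty$. This rules out $h<h_1$. With (15), we conclude that for large $n$
$$
h\ge h_1,\qquad m\gtrsim\delta'M(\log n)^{-(d+2)/2},\qquad m\ge n^{1/4}. \tag{16}
$$
Let $s\in(h/2,h]$ be dyadic. Then (2) and (3) hold at scale $s$ with $\Lambda=2$. From now on, cells, norms and $\mathcal E$ refer to this scale.

**Step 6 – The horns force $\lambda\gtrsim h^2(\log n)/\ell^2$.**

Every value in $\{1,\frac12,\frac14,\dots\}$ is taken by $\ell_j$ along an arithmetic progression. For large $n$ we can therefore choose a layer with
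$$\ell_j\in[3\ell,6\ell),\qquad n^{-1/(4d)}\le w_j\le n^{-1/(8d)}.$$
Then $h\le w_j$ by (15). On $[0,\ell_j]$ we have $\psi_j(t)=w_je^{\beta t}$, where $\beta=\log(1/\theta_j)/\ell_j\asymp(\log n)/\ell$.

Let $\Omega'$ be the part of $\Omega$ in this horn, and let $u$ be supported on $\Omega'$. Define $\tilde u=\bar u_z$ on each cell $V_z$. This function is supported in the part $\Gamma$ of the horn where $x^{(1)}\le2\ell+s$. Consider the map
$$
\Sigma(x)=\big(x^{(1)}+s/8,\ 2\theta_j+e^{\beta s/8}(x^{(2)}-2\theta_j),\ x^{(3)},\dots,x^{(d)}\big).
$$
It sends $\Gamma$ injectively into the horn and has Jacobian $e^{\beta s/8}$. Since $\beta\theta_j\to0$ and $\beta s\to0$, it moves points by at most $s/4$. So $x$ and $\Sigma(x)$ lie in equal or adjacent cells. The triangle inequality and a change of variables give
$$
(1-e^{-\beta s/16})^2\int\tilde u^2\le\int_\Gamma(\tilde u-\tilde u\circ\Sigma)^2\lesssim s^d\sum_{z\sim z'}(\bar u_z-\bar u_{z'})^2 .
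$$
We have $\int\tilde u^2\asymp s^d\sum_z\bar u_z^2$, so (3) yields $\mathcal E(u)\gtrsim(\beta h)^2\|u\|_2^2$.

Consequently, $e^{-t(I-P_{\Omega'})}\mathbf 1\le\min\{1,K\sqrt n\,e^{-c\beta^2h^2t}\}$ pointwise. No edge joins $\Omega'$ to $\Omega\setminus\Omega'$. Integrating against $\lambda e^{-\lambda t}dt$ therefore gives
$$\max_{\Omega'}v\lesssim\frac{\lambda\log n}{\beta^2h^2}\asymp\frac{\lambda\ell^2}{h^2\log n}.$$

The horn contains $\gtrsim n\ell w_j$ plateau vertices. If $v\le1/4$ on all of them, Lemma 5(ii) gives $\delta'\lesssim1/(m\varepsilon^3w_j)$, which tends to zero by (16). Hence
$$
\lambda\gtrsim h^2/\ell'^2,\qquad\text{where }\ell'=\ell/\sqrt{\log n}. \tag{17}
$$
Comparing with (15), we get $h\le h_*$ if $c_2$ is small.

**Step 7 – Some tubes are too noisy.**

Choose the layer whose width satisfies $h_*\le w<16h_*$. It has $\asymp w^{3/2-d}$ tubes, which is at least $n^{1/6}$ up to a power of $\log n$. In each tube, the vertices with $|x^{(1)}|<2\ell'$ form a *segment* of size $\asymp n\ell'w^{d-1}$.

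Collect the segments into disjoint groups $I_1,\dots,I_N$, each consisting of $\lceil c_2M/(\varepsilon^3m)\rceil$ segments, and discard any remainder. The quantity in the ceiling is at least one, and by (16) it is at most a power of $\log n$. Thus, for large $n$,
$$
N\ge n^{1/7},\qquad\varepsilon^2m|I_r|/n\asymp c_2\log n. \tag{18}
$$

Fix $r$. Let $f=\chi(x^{(1)}/\ell')$ on $I_r$ and $f=0$ elsewhere. Then $\|f\|_2^2\asymp|I_r|$. Edges meeting a segment stay inside its tube, so (17) gives $\mathcal E(f)\lesssim(h/\ell')^2|I_r|\lesssim\lambda|I_r|$. The entries of $G$ are nonnegative. Using this and Jensen's inequality for the spectral measure of $\Delta$, we find
$$
\langle\mathbf 1_{I_r},G\mathbf 1_{I_r}\rangle\ge\langle f,Gf\rangle\ge\frac{\lambda\|f\|_2^4}{\lambda\|f\|_2^2+\mathcal E(f)}\gtrsim|I_r| .
$$
Let $g$ be the average of the rows of $G$ indexed by $I_r$. It is a probability vector with $g(I_r)\ge\kappa$ for a constant $\kappa>0$. Reversibility gives $\max_i g_i\lesssim1/|I_r|$.

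Put $a=6\varepsilon/\kappa$, and decrease $\varepsilon_0$ so that $a\le1/4$. Let $\mathbb P_r$ be the law of the annotations when $\eta$ is raised by $a$ on $I_r$. The event $\mathcal S$ still refers to the original target. On $\mathcal S$ we have $F\le(\frac23+5\varepsilon)\Phi$, and hence
$$\sum_jg_{i_j}\big(y_j-\tfrac23-5\varepsilon\big)\le0 .$$
Under $\mathbb P_r$, each summand has mean at least $(a\kappa-5\varepsilon)/n=\varepsilon/n$ and second moment at most $\max_i g_i/n$. Chebyshev's inequality and (18) give $\mathbb P_r(\mathcal S)\lesssim1/(c_2\log n)$, uniformly in $r$.

For a single annotation $(i,y)$, the likelihood ratio of $\mathbb P_r$ to $\mathbb P$ is
$$1+\mathbf 1\{i\in I_r\}\frac{a(y-\eta(x_i))}{\eta(x_i)(1-\eta(x_i))}.$$
Its second moment is at most $1+6a^2|I_r|/n$. The product of the ratios for two different groups has mean one. For $\bar{\mathbb P}=N^{-1}\sum_r\mathbb P_r$, it follows from (18) that
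$$
\mathbb E\Big(\frac{d\bar{\mathbb P}}{d\mathbb P}-1\Big)^2\le\frac1N\exp\Big(\frac{6a^2m\max_r|I_r|}n\Big)\le n^{-1/7+Kc_2}.
$$
For small $c_2$ this tends to zero. Therefore $\mathbb P(\mathcal S)\le\bar{\mathbb P}(\mathcal S)+o(1)\to0$, contradicting $\mathbb P(\mathcal S)\ge\delta'$. This proves Theorem 3(b). ∎

**Step 8 – Proving the lemmas.**

*Proof of Lemma 3.* Let $O_j=\sum_{l\ne j}G_{i_j,i_l}$. Then $\mathbb EO_j\le m/n$. Since $G_{ii}\ge\tau$, annotation $j$ has weight at least $\tau/(\tau+O_j)$ in $\hat\eta_{i_j}$.

If $O_1\le\tau/8$, then $\hat\eta_{i_1}$ is within $1/9$ of $0$ or $1$, and $\mathcal S$ fails. Markov's inequality gives the first bound.

For the second, let $J=\{j:O_j\le\tau/(4\varepsilon)\}$. Two applications of Markov's inequality give $\mathbb P(|J|<m/2)\le8\varepsilon m/(n\tau)$. Condition on indices $i_1,\dots,i_m$ with $|J|\ge m/2$. Each $j\in J$ has weight greater than $2\varepsilon$ at its own vertex.

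Generate each $y_j$ by using, with equal probability, either a fair coin or a coin of mean $2\eta(x_{i_j})-\frac12$. Let $J'\subset J$ be the indices in $J$ that use the fair coin. Condition on $J'$ and on all labels outside $J'$.

All weights are nonnegative. Changing a nonempty set of labels in $J'$ from $0$ to $1$ therefore raises some estimate by more than $2\varepsilon$. So the successful label vectors form an antichain in $\{0,1\}^{J'}$. By Sperner's theorem, an antichain in $\{0,1\}^t$ has at most $\binom t{\lfloor t/2\rfloor}\le2^t(1+t)^{-1/2}$ elements. Finally,
$$\mathbb E(1+|J'|)^{-1/2}\le\Big(\mathbb E\frac1{1+|J'|}\Big)^{1/2}\le\Big(\frac2{1+|J|}\Big)^{1/2}\le\frac2{\sqrt m}.\qquad∎$$

*Proof of Lemma 4.* On $\mathcal S$, both $\Psi=F$ and $\Psi=\Phi$ are positive and satisfy $\alpha P\Psi\le\Psi$. Multiply the $i$-th inequality by $D_i/(\alpha\Psi_i)$, sum over $i$ and symmetrize:
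$$\frac12\sum_{i,j}W_{ij}\Big(\frac{\Psi_j}{\Psi_i}+\frac{\Psi_i}{\Psi_j}-2\Big)\le\lambda\sum_iD_i .$$
Since $t+t^{-1}-2\ge(\log t)^2$, this gives $\mathcal D(\log\Psi)\le\lambda\sum_iD_i$. Now use $\log\hat\eta=\log F-\log\Phi$. ∎

*Proof of Lemma 5.* Put $Z=\sum_j(y_j-\frac23-\varepsilon)e_{i_j}$ and $U=GZ$, so that $U=\tau Z+\alpha PU$. On $\mathcal S$ we have $U\le0$ outside $\Omega$, and $U\ge2\varepsilon\Phi>0$ on the plateau. Thus $U\le\tau Z+\alpha P_\Omega U$ on $\Omega$. Iterating, we obtain
$$
0<2\varepsilon\Phi_q\le(G^\Omega Z)_q\qquad\text{for every plateau vertex }q. \tag{19}
$$
The right side vanishes if the component of $q$ in $\Omega$ has no annotation. This proves (i).

For (ii), let $g$ and $g'$ be the averages over $B$ of the rows of $G$ and $G^\Omega$. Then $0\le g'\le g$, $\sum_i g_i=1$ and $\sum_i g'_i\le1/4$. By (19), success implies
$$\sum_j\Big[g'_{i_j}\big(y_j-\tfrac23-\varepsilon\big)-2\varepsilon g_{i_j}\Big]\ge0 .$$
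Each summand has mean at most $(3\varepsilon/4-2\varepsilon)/n\le-\varepsilon/n$ and absolute value at most $g_{i_j}$. Chebyshev's inequality gives $\mathbb P(\mathcal S)\le n\max_i g_i/(m\varepsilon^2)$. By reversibility,
$$g_i=\frac1{|B|}\sum_{q\in B}\frac{D_i}{D_q}G_{iq}\le\frac{\max_lD_l}{|B|\min_{q\in B}D_q}.\qquad∎$$

*Proof of Lemma 6.* (i) Place $\asymp h_0^{-d}$ disjoint balls $B_{2h_0}(z_l)$ in $Q$. Let $E_l$ be the event that the $l$-th ball contains exactly one feature, and that this feature lies in $B_{h_0}(z_l)$. For small $c_0$,
$$\mathbb P(E_l)=n\,\mu(B_{h_0}(z_l))\big(1-\mu(B_{2h_0}(z_l))\big)^{n-1}\ge n^{-1/2}.$$
The corresponding formula for two balls gives $\mathbb P(E_l\cap E_{l'})\le(1+o(1))\mathbb P(E_l)\mathbb P(E_{l'})$, uniformly in $l\ne l'$. Since $\sum_l\mathbb P(E_l)\to\infty$, Chebyshev's inequality shows that some $E_l$ occurs with probability tending to one.

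(ii) The region is bounded, so $\mathbb E|\Omega|\lesssim n\ell$, and Chernoff's bound gives the first claim. For $h\ge h_0$ and a large constant $K$, a given degree exceeds $Knh^d$ with probability at most $n^{-3}$. Take a union bound over the vertices and the $O(\log n)$ scales $2^jh_0\le2$, and use monotonicity in $h$. For $h\ge1$ the claim is trivial.

(iii) Use a grid of cubes of side $s/(2\sqrt d)$ in $Q$. Points in equal or face-adjacent cubes are at distance less than $s$. Call a cube *good* if it contains at least
$$k_s=\Big\lceil\tfrac12p_{\min}\,n\big(s/(2\sqrt d)\big)^d\Big\rceil$$
features, and *bad* otherwise. Chernoff's bound, applied to their union, shows that $J$ given cubes are all bad with probability at most $n^{-cJ}$. Fix $J$ with $cJ\ge2$.

Group the cubes into blocks with $2J$ cubes per side. There are $O(n\log n)$ blocks over all scales. With probability tending to one, every block therefore has fewer than $J$ bad cubes. Choose $c_1$ so that blocks have side at most $\ell/2$.

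Each block has $2J$ slices orthogonal to the first axis, so one of them consists entirely of good cubes. Pick a *representative* cube in such a slice. Two blocks adjacent along the first axis have fewer than $2J\le(2J)^{d-1}$ bad cubes together. Hence some line of cubes parallel to that axis is good throughout both blocks. It meets both good slices, and so it connects the two representatives through good cubes.

Select $k_s$ features in each good cube, and let $\bar u$ denote the average of $u$ over them. Let $B$ consist of the selected features in the representatives of the blocks contained in $\{|x^{(1)}|\le\ell\}$. Then $|B|\asymp n\ell$, and the degree bound holds.

Consider such a representative and its column of blocks parallel to the first axis. Within this column, a self-avoiding path of $\lesssim\ell/s$ good cubes joins it to a good cube in $\{x^{(1)}\ge2\ell\}$, where $u=0$. For consecutive cubes on the path,
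$$(\bar u-\bar u')^2\le k_s^{-2}\sum_{i,j}(u_i-u_j)^2,$$
where $i$ and $j$ run over their selected features. All these pairs are edges. By Cauchy–Schwarz, the representative satisfies
$$\bar u^2\lesssim(\ell/s)\,k_s^{-2}\,\mathcal D_{\rm col}(u),$$
where $\mathcal D_{\rm col}$ counts only edges inside the column. There are $\asymp s^{1-d}$ disjoint columns, each contributing equally many vertices to $B$. Averaging over them and using $k_s\asymp ns^d$ gives (13). ∎
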